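# Privacy Accounting for Amplified Matrix Mechanisms with Negative Entries Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choquette-Choo, Ganesh, Haque, Steinke and Thakurta compute the privacy of correlated noise under balls-in-bins batching up to Monte Carlo error, provided the $n\times n$ correlation matrix $\mathbf C$ is non-negative. They ask whether the analysis can keep track of signs. We show that no efficient near-exact accountant covers all signed matrices unless $\mathsf{BPP}=\mathsf{PSPACE}$. With adaptively chosen gradients, accounting is PSPACE-complete already for one epoch, in every gradient dimension. For one epoch, $\varepsilon=\Theta(\sqrt{\log n/n})$ and inverse-polynomial $\delta$, it is PSPACE-hard to approximate the smallest valid noise multiplier within some absolute constant factor, or $\delta$ within any fixed polynomial factor. At every fixed $(\varepsilon,\delta)$, one-epoch accounting is hard to additive accuracy $n^{-2}$ in $\delta$. Under Poisson sampling, or with bins redrawn each epoch, the constant gap in the noise holds at every fixed $(\varepsilon,\delta)$. Our main tool is a matrix whose worst-case $\chi^2$-divergence encodes a game against nature, with the privacy noise supplying nature's moves.

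## 1 Introduction

A matrix mechanism releases $\mathbf C\mathbf x+\mathbf z$ one row at a time. Here $\mathbf C$ is lower triangular, $\mathbf z$ is Gaussian, and each row of $\mathbf x$ is a sum of clipped gradients that may depend on all earlier outputs. Choquette-Choo et al. (2025) gave a near-exact analysis of this mechanism under balls-in-bins batching, in two steps. First, for non-negative $\mathbf C$, the worst example is one that always contributes the same unit vector. Second, the resulting pair of distributions can be evaluated by Monte Carlo.

For signed matrices, their first step replaces $\mathbf C$ by its entrywise absolute value. They observe that this may be loose, and propose using the signed columns as a future direction. Without amplification, signed columns can be used whenever any two columns in which one example can participate have a non-negative inner product. For one epoch that condition always holds.

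Their Appendix A gives a $2\times2$ signed matrix for which repeating a gradient is not the worst case. This leaves open whether some other efficiently computable worst case takes its place.

> *We show that finding the worst case for a signed matrix is as hard as any problem in PSPACE, even when each example participates exactly once, and even approximately.*

### 1.1 Our Contributions

Every reduction below produces one of two kinds of instance. A *private* instance meets the target guarantee in all gradient dimensions. A *leaky* instance violates it already in dimension one. The results therefore hold in each dimension separately.

#### 1.1.1 Lower Bounds

**Hardness of approximation for one epoch:** There is an absolute constant $c>0$ such that, for every fixed $K$, it is PSPACE-hard to distinguish mechanisms that are $(\varepsilon,\delta)$-DP from mechanisms that fail to be $((1+c)\varepsilon,n^K\delta)$-DP even with $1+c$ times as much noise (Theorem 4.1). Here $\delta=n^{-\Theta(1)}$ and $\varepsilon=\Theta(\sqrt{\log n/n})$, the usual scale for one amplified epoch at constant noise.

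**Hardness at a fixed privacy target:** For every fixed $\varepsilon\ge0$ and $\delta\in(0,1)$, verifying one epoch to additive accuracy $n^{-2}$ in $\delta$ is PSPACE-hard (Theorem 4.2). Monte Carlo reaches this accuracy in polynomial time when $\mathbf C$ is non-negative. Under Poisson sampling, or if bins are redrawn each epoch, the factor $1+c$ in the noise is hard at every fixed target (Theorem 4.3).

#### 1.1.2 Consequences

**Completeness:** The exact $\delta$ can be approximated to exponential accuracy in polynomial space (Theorem 5.1). All of these gap problems are therefore PSPACE-complete.

**Limits of auditing:** Unless $\mathsf{MA}=\mathsf{PSPACE}$, there are signed matrices for which every polynomial-size scalar attack understates $\delta$ by a polynomial factor (Corollary 5.2).

### 1.2 Background and Prior Work

**Correlated noise without amplification:** With one participation at a known time, adaptivity does not increase the privacy loss (Denisov et al., 2022). Privacy is then determined by the largest column norm of $\mathbf C$, whatever the signs. With several participations, the sensitivity is a quadratic maximization problem, which is NP-hard in general for scalar inputs (see Choquette-Choo et al., 2023). Our one-epoch instances do not have this source of difficulty.

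**Amplified accounting:** Balls-in-bins batching was proposed by Choquette-Choo et al. (2025) and Chua et al. (2025), and Monte Carlo accounting is due to Wang et al. (2023). The reduction to a repeated gradient comes from Choquette-Choo et al. (2024). Recent work builds on this reduction to handle better samplers (Dong and Ganesh, 2026; McKenna and Ganesh, 2026).

**Complexity of privacy:** Optimal composition is #P-complete but can be approximated efficiently (Murtagh and Vadhan, 2016). Verifying pure DP is $\mathsf{coNP}^{\#\mathsf P}$-complete for loop-free programs (Gaboardi et al., 2020). For Boolean programs with loops, verification and its gap version are PSPACE-complete (Bun et al., 2022). In that result the program itself performs the hard computation. Our mechanism only multiplies by a matrix and adds Gaussian noise.

**Games against nature:** These games were introduced by Papadimitriou (1985). We reduce from the constant-gap version of Condon et al. (1997).

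### 1.3 Comparison to Schuchardt and Kalinin

The closest hardness result we know of is due to Schuchardt and Kalinin (2026). They give deterministic accountants for balls-in-bins batching, and show that exactly evaluating the sum in the Rényi divergence of its dominating pair is #P-complete for general Gram matrices. That result concerns exact evaluation of a known pair, so it is compatible with Monte Carlo accounting. Ours concerns the preceding step of finding the pair, and it rules out approximation as well.

### 1.4 Future Directions

Our constant $c$ is very small, and we have not optimized it. For one epoch at *fixed* $\varepsilon$, we prove only an inverse-polynomial gap.

The hard matrices are not Toeplitz, and their Gram matrices have negative entries. Our results thus leave room for efficient accountants on structured signed families. One candidate is the family $\mathbf C^\top\mathbf C\ge0$ suggested by Choquette-Choo et al. (2025).

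## 2 Adaptive Attacks and Their Likelihood Ratios

Each example independently draws the set $T\subseteq[n]$ of rounds in which it participates. We consider three samplers.

- *One-epoch balls-in-bins:* $T$ is a uniformly random singleton.
- *Redrawn bins:* the rounds are divided into epochs of equal length, and $T$ contains an independent uniform round of each epoch.
- *Poisson:* each round belongs to $T$ independently with probability $q$.

An **attack** in dimension $p$ is a sequence of measurable maps $x_t=x_t(y_1,\dots,y_{t-1})$ into the unit ball of $\mathbb R^p$. It describes the clipped gradients of the differing example. Under $Q$, the outputs $y_t$ are i.i.d. $N(0,\sigma^2I_p)$. Under $P_T$,

$$y_t\mid y_{<t}\sim N\Big(\sum_{i\in T}\mathbf C_{ti}x_i,\ \sigma^2I_p\Big).$$

Let $P=\mathbb E_TP_T$ and $H_\alpha(P,Q)=\int(P-\alpha Q)_+$. Define

$$\delta_p(\mathbf C,\sigma,\varepsilon)=\sup_{\text{attacks}}\max\{H_{e^\varepsilon}(P,Q),\,H_{e^\varepsilon}(Q,P)\}.$$

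This is the smallest $\delta$ for which the mechanism is $(\varepsilon,\delta)$-DP under add-remove adjacency, over all adaptive gradient queries. For the upper bound, condition on the other examples' participation sets, subtract their contributions, and use joint convexity of $H_\alpha$. For the lower bound, compare an empty dataset with a singleton.

Joint convexity also shows that randomized attacks do no better. Hence $\delta_p$ is non-increasing in $\sigma$, because an attack can add noise to what it sees. It is also non-increasing in $\varepsilon$ and non-decreasing in $p$.

We will use the following consequence of Pinsker's inequality and the chain rule for KL divergence.

**Fact 2.1.** *If the conditional means defining $P_T$ change by at most $\eta$ in total Euclidean norm on every transcript, then $P_T$ changes by at most $\eta/(2\sigma)$ in total variation.*

Expectations below are under $Q$. We write formulas for $\sigma=1$, and other noise levels correspond to replacing $\mathbf C$ by $\mathbf C/\sigma$. Let $\mathbf G=\mathbf C^\top\mathbf C$, and put

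$$L_i=\frac{dP_{\{i\}}}{dQ}=\prod_t\exp\Big(\mathbf C_{ti}\langle x_i,y_t\rangle-\tfrac12\mathbf C_{ti}^2\|x_i\|^2\Big),\qquad S=\sum_i(L_i-1).$$

For one epoch, the likelihood ratio $L=dP/dQ$ equals $1+S/n$. Thus $\mathbb ES^2/n^2$ is the $\chi^2$-divergence. Let $L_i^{<j}$ denote the product above restricted to $t<j$. The next lemma is an adaptive form of the standard second-moment identity for Gaussian mixtures.

**Lemma 2.2.** *We have $\mathbb ES^2=\sum_{i,j}(\mathbb E[L_iL_j]-1)$, and for $i\le j$,*

$$\mathbb E[L_iL_j]-1=\mathbb E\Big[L_i^{<j}\big(e^{\mathbf G_{ij}\langle x_i,x_j\rangle}-1\big)\Big].\tag{1}$$

*Proof.* Given $y_{<j}$, both $x_i$ and $x_j$ are fixed. Integrating out the remaining outputs turns $L_iL_j$ into

$$L_i^{<j}\exp\Big(\langle x_i,x_j\rangle\sum_{t\ge j}\mathbf C_{ti}\mathbf C_{tj}\Big).$$

The sum equals $\mathbf G_{ij}$ because $\mathbf C$ is lower triangular. Both claims follow, since $L_i$ and $L_i^{<j}$ have mean one. ∎

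The random weight $L_i^{<j}$ is known when $x_j$ is chosen. We will use such weights as the coin tosses of a game.

## 3 Encoding a Game in a Correlation Matrix

### 3.1 Spin games

In a stochastic formula, the variables are set in a given order. Each is either a fair *coin* or is *free*, meaning that a player chooses it knowing the earlier values. We use the following theorem, which is the satisfiability form of the characterization of PSPACE by constant-query debates against a random opponent.

**Theorem 3.1** (Condon et al., 1997). *There is $\gamma_0>0$ such that it is PSPACE-hard to distinguish stochastic 3-CNF formulas in which the player can always satisfy all clauses from those in which every strategy satisfies at most a $1-\gamma_0$ fraction in expectation.*

As usual, auxiliary free variables placed last let us assume that each clause has three distinct variables.

A **spin game** has ordered variables $s_u\in\{\pm1\}$, each a coin or free. It has a list of $m$ constraints $(u,u',\chi)$, with $u\ne u'$ and $\chi\in\{\pm1\}$. Its payoff is $F(s)=\sum_{(u,u',\chi)}\chi s_us_{u'}$, and $\mathrm{val}$ is the largest expected payoff.

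**Lemma 3.2.** *For some rational $\gamma\in(0,1)$, it is PSPACE-hard to distinguish $\mathrm{val}\ge m/3$ from $\mathrm{val}\le(1/3-\gamma)m$.*

*Proof.* We use the standard not-all-equal gadget. Add a free first spin $s_0$, and regard a literal as true when its signed spin equals $s_0$. Let $N(a,b,d)=-(ab+bd+da)$. This equals $-3$ if the three spins agree and $1$ otherwise.

For each clause with signed spins $l_1,l_2,l_3$, add a free spin $o$ at the end. Add the six constraints whose total payoff is $N(l_1,l_2,o)+N(-o,l_3,-s_0)$. The best choice of $o$ earns $2$ if the clause is satisfied and $-2$ otherwise. Any positive rational $\gamma\le2\gamma_0/3$ now works. ∎

We delete spins that occur in no constraint. By repeating the constraint list, we may take $m$ larger than any given constant.

### 3.2 The matrix

Let $d_u\ge1$ be the number of constraints containing $u$, and set

$$n_u=\lceil\sqrt{d_u}\rceil,\qquad W=\sum_un_u^2\in[2m,8m].$$

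Spin $u$ gets three groups $A_u^+,A_u^-,X_u$ of $n_u$ rounds each. The rounds in the groups $A_u^\pm$ are called *anchors*. A group of $n_u$ identical columns contributes on the order of $n_u^2$ to $\mathbb ES^2$. The square root therefore gives each spin a weight comparable to its number of constraints, which is what preserves the constant gap.

Fix a rational $\beta\in(0,1)$. We define a matrix $\mathbf M_0$ in which rounds belonging to groups have zero rows, and all other rounds have zero columns. Unlisted entries are zero. The rounds occur in the following order.

1. All anchors.
2. For each spin $u$, in the order of the game:
   - if $u$ is a coin, two *signal* rows, the first with entry $1$ on every column of $A_u^+$ and the second with entry $1$ on every column of $A_u^-$;
   - then the rounds of $X_u$.
3. One *alignment* row, with entry $a_i=12n_u/\lceil\sqrt W\rceil$ on each anchor $i\in A_u^\pm$.
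4. For each $u$, two *pinning* rows. The first has entry $1$ on $A_u^+\cup X_u$. The second has entry $1$ on $A_u^-$ and $-1$ on $X_u$.
5. For each constraint $(u,u',\chi)$, one row with entry $\beta/n_u$ on $X_u$ and $\chi\beta/n_{u'}$ on $X_{u'}$.

The alignment row rewards anchors that share a direction $\mathbf r$. The pinning rows then reward $X_u$ for playing $\pm\mathbf r$. If $u$ is a coin, the noise in its signal rows determines which sign is better.

The matrix is strictly lower triangular, has size $k=\Theta(m)$, and has squared column norms at most $146$. Moreover,

$$\sum_t\Big(\sum_i|(\mathbf M_0)_{ti}|\Big)^2\le 2W+576W+8W+4m.$$

Writing $\mathbf G$ for its Gram matrix, we conclude that

$$\sum_{i,j}|\mathbf G_{ij}|=O(m),\qquad \sum_{t,i}|(\mathbf M_0)_{ti}|=O(m).\tag{2}$$

Only three kinds of ordered pair $(i,j)$ can have $\mathbf G_{ij}\ne0$.

- **Aligned pairs:** both rounds are anchors, or both lie in the same $X_u$. This includes $i=j$. Here $\mathbf G_{ij}\ge0$, and for anchors $\mathbf G_{ij}\ge a_ia_j$.
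- **Pinning pairs:** one round lies in $A_u^\pm$ and the other in $X_u$. Here $\mathbf G_{ij}=\pm1$.
- **Game pairs:** $i\in X_u$ and $j\in X_{u'}$ with $u\neq u'$. Here $\mathbf G_{ij}$ is the sum of $\chi\beta^2/(n_un_{u'})$ over the constraints on $\{u,u'\}$.

Among these pairs, the weight $L_i^{<j}$ in (1) equals $1$ except for the pinning pairs of coins.

For $\theta\in[1/2,1]$, define

$$B(\theta)=\sum_{\text{aligned}}(e^{\theta\mathbf G_{ij}}-1)+4W(\cosh\theta-1)+2\mu(\theta)\sinh\theta\sum_{u\text{ coin}}n_u^2 .$$

Here $\mu(\theta)=4\Phi(\sqrt{\theta/2})-2$, where $\Phi$ is the standard normal distribution function. It is the expected absolute difference of two independent copies of $e^{\sqrt\theta Z-\theta/2}$, with $Z\sim N(0,1)$. By (2) and $|\mathbf G_{ij}|\le146$, we have $B(\theta)=\Theta(m)$ and $|B'(\theta)|=O(m)$.

### 3.3 Attacks and strategies

**Lemma 3.3.** *If $\theta=\sigma^{-2}\in[1/2,1]$, some scalar attack on $\mathbf M_0$ has*

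$$\mathbb ES^2\ge B(\theta)+2\theta\beta^2\,\mathrm{val}.$$

*Proof.* Play $1$ at every anchor and $s_u$ throughout $X_u$, with the spins chosen as follows. For a coin $u$, the two signal rows give the groups $A_u^\pm$ independent weights $w^\pm$, each distributed as $e^{\sqrt\theta Z-\theta/2}$. Set $s_u=\operatorname{sign}(w^+-w^-)$, which is a fresh fair sign. For a free $u$, we have $w^\pm=1$, and we choose $s_u$ by an optimal strategy in the game.

By (1), the aligned pairs contribute the first term of $B(\theta)$. The pinning pairs of $u$ contribute

$$2n_u^2\,\mathbb E\big[(w^++w^-)\cosh\theta+|w^+-w^-|\sinh\theta-2\big],$$

and these sum to the other two terms. Since $e^z-1\ge z$, the game pairs contribute at least $2\theta\beta^2\,\mathbb EF(s)=2\theta\beta^2\,\mathrm{val}$. ∎

The converse is the main step. An attack could use many directions, shorten its gradients, disagree within a group, or disobey a coin. We show that all of these together gain only a lower-order term.

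**Lemma 3.4.** *At $\sigma=1$, every attack on $\mathbf M_0$, in every dimension, has*

$$\mathbb ES^2\le B(1)+2\beta^2\,\mathrm{val}+130\beta^3m .$$

*Proof.* The outputs of the anchor rounds enter $S$ only through the attack. We condition on them, so that all anchor vectors are fixed. With sums over anchors, put $a=\sum_ia_i$ and $\bar x=a^{-1}\sum_ia_ix_i$. Choose a unit vector $\mathbf r$ with $\langle\mathbf r,\bar x\rangle=\|\bar x\|$, and let $\rho_i=1-\langle x_i,\mathbf r\rangle\ge0$.

**Extracting a strategy:** Independently of everything else, draw uniform representatives $i_u^\pm\in A_u^\pm$ and $j_u\in X_u$. Abbreviate

$$x_u^\pm=x_{i_u^\pm},\qquad \rho_u^\pm=\rho_{i_u^\pm},\qquad \tilde x_u=x_{j_u}.$$

For a free spin, set $w_u^\pm=1$, $\omega_u=2$ and $s_u=\operatorname{sign}\langle\tilde x_u,\mathbf r\rangle$, breaking ties arbitrarily.

For a coin, let $y_u^\pm$ be the outputs of its signal rows. Draw fresh independent standard normals $\zeta_u^\pm$, and set

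$$w_u^\pm=\exp\Big(\langle x_u^\pm,y_u^\pm\rangle+\sqrt{1-\|x_u^\pm\|^2}\,\zeta_u^\pm-\tfrac12\Big),$$

$$\omega_u=|w_u^+-w_u^-|,\qquad s_u=\operatorname{sign}(w_u^+-w_u^-).$$

Averaging $w_u^\pm$ over $\zeta_u^\pm$ gives exactly the weight of the pair $(i_u^\pm,j_u)$ in (1). The attack does not depend on $\zeta_u^\pm$, so we may use $w_u^\pm$ in place of that weight.

Let $\mathcal H_u$ consist of all representatives, all outputs through the end of $X_u$, and the variables $\zeta$ of spins up to $u$. Then $s_u$ is determined by $\mathcal H_u$. For a coin, $w_u^+$ and $w_u^-$ are independent copies of $e^{Z-1/2}$ given $\mathcal H_{u-1}$, so $s_u$ is conditionally fair. The optimal continuation value of the game is therefore a supermartingale along $(\mathcal H_u)$, and

$$\mathbb EF(s)\le\mathrm{val}.\tag{3}$$

Let $\Delta_u=\|\tilde x_u-s_u\mathbf r\|\le2$. We bound the three kinds of pair in turn.

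**Aligned pairs:** For $g\ge0$ and $|f|\le1$, convexity gives $e^{gf}\le e^g-(1-f)\sinh g\le e^g-g(1-f)$. Hence the aligned pairs fall short of $\sum_{\text{aligned}}(e^{\mathbf G_{ij}}-1)$ by at least

$$\sum_{\text{anchors }i,j}a_ia_j(1-\langle x_i,x_j\rangle)=a^2(1-\|\bar x\|^2)\ge a^2(1-\|\bar x\|)=a\sum_ia_i\rho_i .$$

For $i\in A_u^\pm$, we have $aa_i=288\,n_uW/\lceil\sqrt W\rceil^2\ge72n_u$. The shortfall is thus at least

$$72\sum_un_u^2\,\mathbb E[\rho_u^++\rho_u^-].\tag{4}$$

**Pinning pairs:** Fix $u$ and drop the subscript. Its pinning pairs contribute $2n_u^2\,\mathbb E[\Psi-2]$, where

$$\Psi=w^+e^{\langle x^+,\tilde x\rangle}+w^-e^{-\langle x^-,\tilde x\rangle}.$$

Put $f=\langle\tilde x,\mathbf r\rangle$ and $\xi=1-|f|$. The components of $x^\pm$ and $\tilde x$ orthogonal to $\mathbf r$ have squared norms at most $2\rho^\pm$ and $2\xi$, respectively. It follows that

$$|\langle x^\pm,\tilde x\rangle-f|\le\rho^\pm+2\sqrt{\rho^\pm\xi}.$$

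The exponential is $e$-Lipschitz on $[-1,1]$. Also $2e\sqrt{\rho\xi}\le4e^2\rho+\xi/4$ and $e+4e^2<33$. Therefore

$$e^{\pm\langle x^\pm,\tilde x\rangle}\le e^{\pm f}+33\rho^\pm+\xi/4 .$$

By convexity, $\cosh f\le\cosh1-\xi(\cosh 1-1)\le\cosh1-\xi/2$. Combining these bounds,

$$\Psi\le(w^++w^-)(\cosh1-\xi/4)+(w^+-w^-)\sinh f+33(w^+\rho^++w^-\rho^-).$$

There are two cases.

- If $sf\ge0$, then $\Delta^2\le2\xi$. Since $\omega\le w^++w^-$, we get $(w^++w^-)\xi/4\ge\omega\Delta^2/8$.
- If $sf<0$, then $u$ is a coin, and $(w^+-w^-)\sinh f\le0\le\omega\sinh1-\omega\Delta^2/8$.

In both cases,

$$\Psi\le(w^++w^-)\cosh1+|w^+-w^-|\sinh1-\omega\Delta^2/8+33(w^+\rho^++w^-\rho^-).$$

Given the representatives, $\rho^\pm$ is fixed and $w^\pm$ has mean one. So the total contribution of the pinning pairs exceeds the last two terms of $B(1)$ by at most

$$\sum_un_u^2\,\mathbb E\big[66(\rho_u^++\rho_u^-)-\omega_u\Delta_u^2/4\big].\tag{5}$$

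**Game pairs:** These satisfy $|\mathbf G_{ij}|\le\beta^2\min(d_u,d_{u'})/(n_un_{u'})\le\beta^2$, and their absolute values sum to at most $2\beta^2m$. Using $e^z-1\le z+z^2$ for $|z|\le1$, they contribute at most

$$2\beta^2\sum_{(u,u',\chi)}\chi\,\mathbb E\langle\tilde x_u,\tilde x_{u'}\rangle+2\beta^4m.$$

We have $|\langle\tilde x_u,\tilde x_{u'}\rangle-s_us_{u'}|\le\Delta_u+\Delta_{u'}$. By (3) and $d_u\le n_u^2$, the contribution is at most

$$2\beta^2\,\mathrm{val}+2\beta^2\sum_un_u^2\,\mathbb E\Delta_u+2\beta^4m.\tag{6}$$

**Adding the bounds:** The shortfall (4) absorbs the terms involving $\rho$ in (5). This leaves

$$\mathbb ES^2\le B(1)+2\beta^2\,\mathrm{val}+2\beta^4m+\sum_un_u^2\,\mathbb E\big[2\beta^2\Delta_u-\omega_u\Delta_u^2/4\big].$$

The expression in brackets is at most $\min\{4\beta^2,\,4\beta^4/\omega_u\}\le4\beta^3\omega_u^{-1/2}$.

The density of $e^{Z-1/2}$ is at most $e/\sqrt{2\pi}<1.1$. For a coin, this gives $\Pr[\omega_u\le z]\le2.2z$, and so

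$$\mathbb E\,\omega_u^{-1/2}\le2+\int_2^\infty2.2z^{-2}\,dz<4.$$

The same bound is immediate for a free spin. The final sum is thus at most $16\beta^3W\le128\beta^3m$, which proves the lemma. ∎

We now make the matrix invertible and collect what the later reductions need.

**Proposition 3.5.** *There are absolute rational constants $c,\eta\in(0,1/4)$ for which the following problem is PSPACE-hard. The input is an integer $v=\Theta(k)$ and a rational lower-triangular $k\times k$ matrix $\mathbf M$, with diagonal entries $\eta$ and squared column norms at most $147$. The task is to distinguish:*

- *Private: at $\sigma=1$, every attack in every dimension has $\mathbb ES^2\le v$.*
- *Leaky: for every $\sigma\in[1,1+c]$, some scalar attack has $\mathbb ES^2\ge(1+c)^6v$.*

*Proof.* Take $\beta=\gamma/130$ and $\mathbf M=\mathbf M_0+\eta\mathbf I$. We first check that, for any fixed attack and any $\sigma\ge1$, adding the diagonal changes $\mathbb ES^2$ by $O(\eta m)$.

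By (2), the Gram matrix changes by $O(\eta m)$ in entrywise $\ell_1$ norm, and its entries stay bounded. For $i<j$, the weight $L_i^{<j}$ is multiplied by a factor that, given $y_{<i}$, is lognormal with mean one and log-variance at most $\eta^2$. This factor is determined by $y_{\le i}$, and the old weight has mean one given $y_{\le i}$. The weight therefore changes by $O(\eta)$ in $L^1$. The claim follows from (1) and (2).

Put $V=B(1)+\frac23\beta^2m$. In the low-value case of Lemma 3.2, Lemma 3.4 gives

$$\mathbb ES^2\le V-\gamma\beta^2m+O(\eta m).$$

In the high-value case, Lemma 3.3 and $|B'|=O(m)$ give an attack with

$$\mathbb ES^2\ge V-O((c+\eta)m).$$

Compute an integer $v$ within $1$ of $V-\gamma\beta^2m/2$. Then $v=\Theta(m)$, so sufficiently small constants $c$ and $\eta$ give both conclusions. ∎

## 4 Hardness of Accounting

Throughout this section, $\mathbf M,v,k,c$ are as in Proposition 3.5, and $k$ is sufficiently large. For $\sigma\ge1$, each $L_i$ is conditionally lognormal with mean one and log-variance at most $147$. Hence every attack on $\mathbf M$ satisfies

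$$\mathbb E|S|^j=O_j(k^j)\qquad\text{for each fixed }j\ge1.\tag{7}$$

### 4.1 Approximating the privacy parameters

**Theorem 4.1.** *Fix $K\ge1$. For one-epoch balls-in-bins batching, given rational $(\mathbf C,\varepsilon,\delta)$, it is PSPACE-hard to distinguish:*

- *Private: $\delta_p(\mathbf C,1,\varepsilon)\le\delta$ for every $p$.*
- *Leaky: $\delta_1(\mathbf C,1+c,(1+c)\varepsilon)>n^K\delta$.*

*This holds with $\varepsilon=\Theta(\sqrt{\log n/n})$ and $\delta=n^{-\Theta(1)}$, where the implied constants depend on $K$. The matrix has a constant positive diagonal, bounded column norms, and at most $n^{1/100}$ bands.*

*Proof.* Fix a constant $z>0$ with $\frac12(1-\Phi(z))\ge e^{-(1+c)z^2/2}$. For a large constant $K'$, set

$$\ell=\lceil K'\log_2 k\rceil,\qquad R=\ell k^{100},\qquad n=Rk,\qquad \tau=(1+c)z\sqrt{\ell Rv}.$$

Let $\mathbf C$ be block diagonal with $R$ copies of $\mathbf M$. Choose rationals $\varepsilon$ and $\delta$ with

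$$1+\frac c4\le\frac{\varepsilon n}{\tau}\le1+\frac c2,\qquad 1\le\delta\, e^{(1+c)^2z^2\ell/2}\le2 .$$

These parameters have the stated orders. The likelihood ratio is $L=1+\Sigma/n$, where $\Sigma=\sum_rS_r$ and $S_r$ is the variable $S$ of block $r$. Conditioned on the earlier blocks, an attack on $\mathbf C$ is an attack on $\mathbf M$. So $S_r$ has conditional mean zero and conditionally satisfies (7).

**Private case:** Fix either sign. Put $S_r'=\min\{\pm S_r,k^2\}$ and $\lambda=\tau/(Rv)$. The variable $S_r'$ has conditional mean at most zero and conditional second moment at most $v$. The inequality $e^y\le1+y+\frac12y^2e^{y_+}$ gives

$$\mathbb E\,e^{\lambda(\sum_rS_r'-\tau)}\le\exp\Big(\tfrac12R\lambda^2v\,e^{\lambda k^2}-\lambda\tau\Big)\le2e^{-\tau^2/(2Rv)}\le2\delta .$$

The middle step uses $R\lambda^2v=O(\ell)$ and $\ell\lambda k^2=o(1)$.

By (7), the truncation satisfies $\mathbb E(\pm S_r-k^2)_+=O_j(k^{2-j})$. Using $y_+\le e^{\lambda y}/\lambda$ and a large enough constant $j$, we obtain

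$$\mathbb E(\pm\Sigma-\tau)_+\le2\delta/\lambda+O_j(Rk^{2-j})\le3\delta/\lambda .$$

Since $\tau/n=o(1)$, our choice of $\varepsilon$ ensures $e^\varepsilon\ge1+\tau/n$ and $e^{-\varepsilon}\le1-\tau/n$. The two divergences are $\mathbb E(L-e^\varepsilon)_+$ and $e^\varepsilon\,\mathbb E(e^{-\varepsilon}-L)_+$, so both are at most $3e^\varepsilon\delta/(\lambda n)$. This is less than $\delta$, because $\lambda n=\tau k/v\to\infty$.

**Leaky case:** At $\sigma=1+c$, use the attack of Proposition 3.5 independently in each block. The $S_r$ are then i.i.d. with variance $v'\ge(1+c)^6v$.

Split the blocks into $\ell$ runs of length $k^{100}$. By (7) and the Berry–Esseen theorem, each run sums to at least $z\sqrt{k^{100}v'}$ with probability at least $\frac12(1-\Phi(z))$. So with probability at least $e^{-(1+c)z^2\ell/2}$,

$$\Sigma\ge z\sqrt{\ell Rv'}\ge(1+c)^2\tau .$$

On this event, $L-e^{(1+c)\varepsilon}=\Omega(\tau/n)$, which exceeds $1/n$. Therefore

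$$H_{e^{(1+c)\varepsilon}}(P,Q)\ge\frac{e^{-(1+c)z^2\ell/2}}n\ge\frac{e^{c(1+c)z^2\ell/2}}{2n}\,\delta .$$

Since $n\le k^{102}$, the right side exceeds $n^K\delta$ when $K'$ is large enough. ∎

### 4.2 Verifying a fixed guarantee

For fixed $\varepsilon$, let $\delta_{\mathrm G}(h)=H_{e^\varepsilon}(N(\sqrt h,1),N(0,1))$. This function is continuous and increases strictly from $0$ to $1$ on $(0,\infty)$. Swapping the two Gaussians does not change it.

**Theorem 4.2.** *Fix rationals $\varepsilon\ge0$ and $\delta\in(0,1)$. For one-epoch balls-in-bins batching and invertible $\mathbf C$, it is PSPACE-hard to distinguish:*

- *Private: $\delta_p(\mathbf C,1,\varepsilon)\le\delta-n^{-2}$ for every $p$.*
- *Leaky: $\delta_1(\mathbf C,1,\varepsilon)\ge\delta+n^{-2}$.*

*Proof.* Let $n=k^3$ and place $\mathbf M$ in the top left corner. Set $\mathbf C_{ni}=\nu$ for $k<i<n$, with $\nu$ chosen below. For now, all other entries are zero. With $\vartheta=(k+1)/n$,

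$$L=\vartheta+S/n+(1-\vartheta)\bar\Lambda.$$

Here $S$ belongs to the block $\mathbf M$, and $\bar\Lambda$ is the average of $\exp(\nu\langle x_i,y_n\rangle-\nu^2\|x_i\|^2/2)$ over $k<i<n$.

The two divergences are $\mathbb E\phi(L)$ for the convex functions $\phi(l)=(l-e^\varepsilon)_+$ and $\phi(l)=(1-e^\varepsilon l)_+$. Given $y_{<n}$, each term of $\bar\Lambda$ is a conditional expectation of a copy of $\Lambda=e^{\nu Z-\nu^2/2}$. Jensen's inequality therefore gives

$$\mathbb E\phi(L)\le\mathbb E\psi_\phi(S/n),\qquad\text{where}\quad \psi_\phi(t)=\mathbb E\phi\big(\vartheta+t+(1-\vartheta)\Lambda\big).$$

Equality holds if all the added rounds use the same unit vector.

Restrict $\nu$ to a fixed compact interval in $(0,\infty)$ whose interior contains the solution of $\delta_{\mathrm G}(\nu^2)=\delta$. The second derivative $\psi_\phi''(t)$ is a positive constant times the density of $(1-\vartheta)\Lambda$ at $e^{\pm\varepsilon}-\vartheta-t$. Uniformly in $\nu$, we thus have $\psi_\phi''(0)=\Theta(1)$ and $\sup_t|\psi_\phi'''(t)|=O(1)$.

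Let $V_p$ be the supremum of $\mathbb ES^2$ in dimension $p$. Taylor's theorem, $\mathbb ES=0$ and (7) give

$$\delta_p(\mathbf C,1,\varepsilon)=D(\nu,V_p)+O(k^3/n^3),\qquad D(\nu,V)=\max_\phi\Big\{\psi_\phi(0)+\frac{\psi_\phi''(0)V}{2n^2}\Big\}.$$

The error term is $O(n^{-2})$. The function $D(\nu,(1+c)v)$ is $O(1)$-Lipschitz in $\nu$, has a closed form in terms of $\Phi$, and tends to $\delta_{\mathrm G}(\nu^2)$ as $k\to\infty$. Bisection therefore finds, in polynomial time, a rational $\nu$ with $|D(\nu,(1+c)v)-\delta|\le n^{-2}$.

In the private case, every $V_p$ is below $(1+c)v$ by $\Omega(k)$. In the leaky case, $V_1$ is above it by $\Omega(k)$. The privacy parameter is correspondingly below or above $\delta$ by $\Omega(k/n^2)$. Finally, replace the zero diagonal entries by $n^{-3}$. By Fact 2.1, this changes the divergences by $O(n^{-3})$. ∎

### 4.3 Poisson sampling and redrawn bins

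**Theorem 4.3.** *Fix rationals $\varepsilon\ge0$ and $\delta\in(0,1)$. Consider Poisson sampling or redrawn bins, with the sampling rate or epoch length given as input. There is $c'=c'(\varepsilon,\delta)>0$ such that, for invertible $\mathbf C$, it is PSPACE-hard to distinguish:*

- *Private: $\delta_p(\mathbf C,1,\varepsilon)\le\delta-c'$ for every $p$.*
- *Leaky: $\delta_1(\mathbf C,1+c,\varepsilon)\ge\delta+c'$.*

*Proof.* Fix a rational $h_1>0$ with $\delta_{\mathrm G}(h_1)<\delta<\delta_{\mathrm G}((1+c)h_1)$. Set $q=k^{-4}$ and $R=\lceil h_1/(q^2v)\rceil$.

For redrawn bins, use $R$ epochs of length $1/q$. Let $\mathbf C$ be block diagonal, with each epoch's block equal to $\mathbf M$ padded with zeros. Then $L=\prod_r(1+U_r)$, where $U_r=qS_r$. Replacing the zero diagonal entries by $n^{-3}$ afterwards changes the divergences by $o(1)$, by Fact 2.1.

For Poisson sampling at rate $q$, use $R$ diagonal copies of $\mathbf M$. In the analysis, erase the example's participations in any block where it has three or more. This changes $P$ by at most $R(qk)^3=o(1)$ in total variation. Again $L=\prod_r(1+U_r)$, now with

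$$U_r=q(1-q)^{k-1}S_r+q^2(1-q)^{k-2}\sum_{i<j\text{ in block }r}\Big(\frac{dP_{\{i,j\}}}{dQ}-1\Big).$$

The conditional means of $P_{\{i,j\}}$ have total squared norm $O(1)$ on every transcript. Its likelihood ratio therefore has third moment $O(1)$, and $U_r-qS_r$ has conditional $L^3$ norm $O(q^2k^2)$.

For both samplers, given the earlier blocks,

$$\mathbb EU_r=0,\qquad U_r\ge-qk\ge-\tfrac12,\qquad \mathbb E|U_r|^3=O(q^3k^3)=o(1/R).$$

In the private case, every attack has $\mathbb EU_r^2\le(h_1+o(1))/R$. In the leaky case, repeating the attack of Proposition 3.5 gives $\mathbb EU_r^2\ge(1+c)h_1/R$.

We finish with Lindeberg's replacement argument (compare the central limit theorem for composition of Dong et al., 2022). The two divergences equal $\mathbb Eg(\ln L)$ for

$$g(t)=1-\min\{e^\varepsilon,e^t\}\qquad\text{and}\qquad g(t)=(1-e^{\varepsilon+t})_+ .$$

Each $g$ is bounded, Lipschitz, and convex as a function of $e^t$. Put $g_h(t)=\mathbb Eg(t+\sqrt hZ-h/2)$. Then

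$$g_h(0)=\delta_{\mathrm G}(h),\qquad \partial_hg_h=\tfrac12(g_h''-g_h')\ge0.$$

Fix a small constant $h_0>0$. We have $\sup|g_{h_0}-g|=O(\sqrt{h_0})$, and the first four derivatives of $g_h$ are bounded uniformly over $h\ge h_0$. For such $h$, Taylor's theorem gives, conditionally on the earlier blocks,

$$\mathbb Eg_h(t+\ln(1+U_r))=g_h(t)+\partial_hg_h(t)\,\mathbb EU_r^2+o(1/R).$$

Also $g_{h+s}(t)=g_h(t)+s\,\partial_hg_h(t)+O(s^2)$. So, for $s=O(1/R)$, the left side above is at most $g_{h+s}(t)+o(1/R)$ when $\mathbb EU_r^2\le s$. It is at least $g_{h+s}(t)-o(1/R)$ when $\mathbb EU_r^2\ge s$.

Apply this from the last block to the first. In the private case, both divergences are at most

$$\delta_{\mathrm G}(h_0+h_1)+O(\sqrt{h_0})+o(1).$$

In the leaky case, they are at least

$$\delta_{\mathrm G}((1+c)h_1)-O(\sqrt{h_0})-o(1).$$

Taking $h_0$ small and then $k$ large proves the theorem. ∎

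## 5 Completeness and Consequences

**Theorem 5.1.** *For each of the three samplers and rational inputs, $\delta_p(\mathbf C,\sigma,\varepsilon)$ can be computed to additive error $2^{-j}$ in space polynomial in the input length, $p$, $\varepsilon$ and $j$. Hence the gap problems of Section 4 are PSPACE-complete.*

*Proof.* Rescale so that $\sigma=1$. Let $h=2^{-J}$, where $J$ is a sufficiently large polynomial in the stated parameters. We make three changes, each of which alters the supremum by at most $2^{-j-2}$.

First, round every coordinate of every gradient toward zero, to a multiple of $h$. This keeps it in the unit ball. By Fact 2.1, the cost is at most $\|\mathbf C\|_Fh\sqrt{np}$ in total variation.

Second, partition $\mathbb R^p$ into cubes of side $h$, and replace each output by a uniform point of its cube. This moves any Gaussian $N(\mu,I_p)$ by $O(ph)$ in total variation, and thus any transcript by $O(nph)$. The offsets within the cubes are now independent randomness, with the same law under $P$ and $Q$. By joint convexity, an optimal attack may ignore them.

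Third, discard transcripts that contain a cube outside $[-1/h,1/h]^p$. All conditional means have norm at most $\sum_{t,i}|\mathbf C_{ti}|$, so these transcripts have negligible mass.

One of the two directions is now the finite expression

$$\max_{x_1}\sum_{y_1}\cdots\max_{x_n}\sum_{y_n}\big(P(y;x)-e^\varepsilon Q(y)\big)_+,$$

and the other is analogous. Here each $y_t$ ranges over cubes, and $P(y;x)$ is the average over $T$ of a product of Gaussian cube probabilities. Each leaf can be computed to polynomially many bits in polynomial space. Depth-first evaluation stores one path and one accumulator per level. There are only exponentially many leaves, so polynomially many bits of precision suffice. ∎

A *circuit attack* is a scalar attack whose gradients are computed by Boolean circuits from finitely many binary digits of the earlier outputs.

**Corollary 5.2.** *Consider one-epoch balls-in-bins batching with signed matrices.*

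1. *Fix any dimension. Unless $\mathsf{BPP}=\mathsf{PSPACE}$, no randomized algorithm running in time polynomial in the input length and $1/\delta$ returns, with probability at least $2/3$ on every input, a valid noise multiplier within a factor $1+c$ of the smallest one.*
2. *Fix $K\geq 1$ and a polynomial $\pi$. Unless $\mathsf{MA}=\mathsf{PSPACE}$, there are infinitely many $(\mathbf C,\varepsilon,\delta)$ with $\delta_1(\mathbf C,1,\varepsilon)>n^K\delta$ for which every circuit attack of size $\pi(n)$ has both divergences at most $2\delta$ at $\sigma=1$.*

*Proof.* Use the instances of Theorem 4.1, for which $1/\delta$ is polynomial in $n$.

For part 1, such an algorithm returns at most $1+c$ on private instances. By monotonicity, it returns more than $1+c$ on leaky ones.

For part 2, suppose that all but finitely many leaky instances have a circuit attack of size $\pi(n)$ with a divergence above $2\delta$. Merlin sends this attack. Arthur draws $O(\delta^{-2})$ transcripts from $Q$, to polynomially many digits, and evaluates $L$ on each. He thereby estimates the two divergences,

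$$1-\mathbb E\min\{L,e^\varepsilon\}\qquad\text{and}\qquad\mathbb E(1-e^\varepsilon L)_+,$$

to within $\delta/4$ with probability at least $2/3$. He accepts if either estimate exceeds $3\delta/2$. On a private instance, every attack has both divergences at most $\delta$. This is an MA protocol for a PSPACE-hard problem. ∎
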